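# A short convergence proof for inexact restoration in electronic structure calculations

Claude

*Autonomous unpublished manuscript*

**Abstract** Francisco, Martínez, Martínez and Pisnitchenko introduced an inexact restoration method for minimizing a function over the orthogonal projection matrices of fixed rank. Their main theorem says that, if the required tangent directions exist at every iteration, then the penalty parameter stabilizes, the infeasibilities and directions tend to zero, and all limit points are stationary. We give a short self-contained proof for continuously differentiable objectives. It rests on the fact that a tangent step $E$ violates idempotency by exactly $E^2$. The proof uses one telescoping sum and no spectral decomposition of the iterates. We also recover their superlinear and quadratic rates, under their hypotheses of Lipschitz gradient, accurate and stable tangent steps, and eventual unit steplength. For this result we do not assume that some iterate is close to a stationary pair.

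**Keywords** Inexact restoration · Density matrix · Grassmann manifold · Global convergence · Quadratic convergence

## 1 Introduction

Consider a closed-shell molecule with $N$ electron pairs, discretized in an orthonormal basis of $K\ge N$ functions. In the Hartree-Fock model, its density matrix is found by solving

$$\text{Minimize } f(X)\quad\text{subject to}\quad X\in\mathcal G, \tag{1}$$

where $f$ is the energy and

$$\mathcal G=\{X\in\mathbb R^{K\times K}\mid X=X^T,\ X^2=X,\ \operatorname{Trace}(X)=N\}. \tag{2}$$

In this paper $f:\mathbb R^{K\times K}\to\mathbb R$ may be any continuously differentiable function.

Francisco, Martínez, Martínez and Pisnitchenko [1] proposed an Inexact Restoration (IR) algorithm for (1) that can be implemented without computing eigenvalues. It alternates between projecting onto $\mathcal G$ and moving along a tangent direction. Their main result, [1, Theorem 4.1], establishes global convergence provided that suitable tangent directions exist at every iteration.

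Their proof has two parts. The first bounds the length of the restoration step. For this purpose they compute the spectrum of a tangent point from a singular value analysis, quote a spectral characterization of the nearest projection matrix, and compare the eigenvalues [1, Lemma 3.3, Proposition 3.1, Theorem 3.3]. The second part is the general convergence theorem of Fischer and Friedlander [2].

Our proof starts from the observation that, for $Y\in\mathcal G$ and $E$ tangent at $Y$,

$$(Y+E)^2-(Y+E)=E^2. \tag{3}$$

This shortens both parts.

- A rotation of $Y$ with initial velocity $E$ has acceleration of constant norm $2\|E^2\|$. By (3), Taylor's formula then gives the restoration bound of [1], with the same constant. The nearest feasible point never has to be identified.
- By (3), the infeasibility of an iterate controls the squared length of the step that produced it. Optimality therefore follows from feasibility, and the separate descent argument of the general theory is not needed.

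The geometric tools are classical. The rotation is the geodesic of $\mathcal G$, whose formula and second derivative appear in Helmke, Hüper and Trumpf [3, Theorems 2.2 and 2.3]. The use of the reflection $2Y-I$ to simplify calculations on $\mathcal G$ is developed by Lai, Lim and Ye [4]. The analogue of (3) for matrices with orthonormal columns underlies the polar retraction [5], and second-order bounds for retractions are standard in Riemannian optimization [6]. Our contribution is to use these facts to shorten the analysis of IR. No result from the references is needed in the proofs.

The plan of the paper is the following:

- Section 2: We review the usual IR argument and indicate what we borrow from it.
- Section 3: We prove two lemmas on the feasible set.
- Section 4: We state the algorithm, prove global convergence and derive the rates.
- Section 5: Final remarks.

**Notation**

- $\langle A,B\rangle=\operatorname{Trace}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm.
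- $P_S$ is the orthogonal projection onto the subspace $S$.
- $\Omega$ and $S_0$ are the sets of symmetric $K\times K$ matrices with trace $N$ and $0$, respectively.
- $h(X)=\|X^2-X\|$. Thus $\mathcal G=\{X\in\Omega\mid h(X)=0\}$.

## 2 The usual inexact restoration argument

IR methods go back to Martínez and Pilotta [7]. An iteration moves from $x^k$ to a less infeasible point $y^k$, and then to $x^{k+1}=y^k+t_kd^k$, where $d^k$ is tangent to the constraints. Progress is measured by the merit function

$$\Phi(x,\theta)=\theta f(x)+(1-\theta)h(x), \tag{4}$$

where $h$ is the infeasibility. The analysis in the style of Fischer and Friedlander [2] has three stages.

1. The penalty parameters $\theta_k$ and the steplengths $t_k$ are bounded away from zero.
2. The decrease of $\Phi$ yields $\sum_k h(x^k)<\infty$.
3. The decrease of $f$ in the tangent steps is weighed against its possible increase in the restoration steps, which yields $d^k\to0$.

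Later work gives complexity bounds [8], extensions to metric spaces [9], and a general framework based on merit functions [10]. The closest setting to ours is that of Francisco, Gonçalves, Bazán and Paredes [11], who apply a nonmonotone IR method to orthogonality constraints and restore feasibility with a Cayley transform.

For general constraints, feasibility alone says nothing about the directions. If the constraints are linear, for instance, tangent steps create no infeasibility at all. For problem (1) we follow the ideas of [2] in stages 1 and 2, with full proofs, and replace stage 3 by (3).

## 3 Properties of the matricial problem

The set $\mathcal G$ is nonempty and closed, and $\|Y\|^2=N$ on it, so it is compact. For $Y\in\mathcal G$, linearizing the constraints gives the tangent subspace

$$\mathcal S(Y)=\{E\mid E=E^T,\ YE+EY-E=0,\ \operatorname{Trace}(E)=0\}.$$

The point $Y$ is a *KKT point* if $\nabla f(Y)$ is a linear combination of the gradients of the constraints. These gradients span $\mathcal S(Y)^\perp$, so the condition is $P_{\mathcal S(Y)}(\nabla f(Y))=0$.

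As in [1], we replace $f(X)$ by $f((X+X^T)/2)$, so that $\nabla f$ is symmetric. At symmetric matrices this changes neither the values of $f$ nor the projections of $\nabla f$ onto $\mathcal S(Y)$ and $S_0$.

The first lemma is well known [1, 3, 4].

**Lemma 3.1** *Let $Y\in\mathcal G$ and $J=2Y-I$. Then $J$ is symmetric and orthogonal, and $\mathcal S(Y)$ consists of the symmetric matrices $E$ with $JE=-EJ$. For every symmetric $A$,*

$$P_{\mathcal S(Y)}(A)=\tfrac12(A-JAJ). \tag{5}$$

*Proof* We have $J^T=J$, $J^2=I$ and $JE+EJ=2(YE+EY-E)$. Hence the second equation defining $\mathcal S(Y)$ reads $JEJ=-E$, and it implies $\operatorname{Trace}(E)=0$. The map $A\mapsto JAJ$ is an isometric involution of the space of symmetric matrices, and (5) is the orthogonal projection onto the subspace on which it acts as $-1$. □

The second lemma compares the infeasibility of a tangent point with the length of the step and with the distance to $\mathcal G$.

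**Lemma 3.2** *Let $Y\in\mathcal G$ and $E\in\mathcal S(Y)$. Then*

$$\|E\|^2/\sqrt K\le h(Y+E)\le\|E\|^2 \tag{6}$$

*and*

$$\operatorname{dist}(Y+E,\mathcal G)\le h(Y+E). \tag{7}$$

*Proof* Since $Y^2=Y$ and $YE+EY=E$, identity (3) holds, and so $h(Y+E)=\|E^2\|$. Then (6) follows from $\|E\|^2=\langle I,E^2\rangle\le\sqrt K\,\|E^2\|$ and $\|E^2\|\le\|E\|^2$.

Let $J=2Y-I$ and $W=EJ=-JE$. Then $W^T=-W$ and

$$WY-YW=\tfrac12(WJ-JW)=E,\qquad WE-EW=-2E^2J.$$

As $e^{sW}$ is orthogonal, the curve $C(s)=e^{sW}Ye^{-sW}$ lies in $\mathcal G$. Its derivatives are

$$C'(s)=e^{sW}Ee^{-sW},\qquad C''(s)=-2e^{sW}E^2Je^{-sW}.$$

Thus $\|C''(s)\|=2\|E^2\|$ for all $s$, and Taylor's formula gives

$$\|C(1)-Y-E\|\le\int_0^1(1-s)\|C''(s)\|\,ds=\|E^2\|.$$

This proves (7). □

## 4 Convergence of the method for the matricial problem

The following is Algorithm 4.1 of [1], written in terms of (4). We abbreviate $h_k=h(X_k)$.

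**Algorithm 4.1**

*Step 0. Initialization.* Fix $\gamma,\tau,\mu>0$, $X_0\in\Omega$ and $\theta_{-1}\in(0,1)$. Set $k=0$.

*Step 1. Restoration.* Let $Y_k$ be a point of $\mathcal G$ nearest to $X_k$.

*Step 2. Penalty parameter.* Let $\theta_k$ be the largest $\theta\in\{\theta_{k-1},\theta_{k-1}/2,\theta_{k-1}/4,\dots\}$ for which

$$\theta f(Y_k)\le\Phi(X_k,\theta)-h_k/2. \tag{8}$$

*Step 3. Tangent direction.* Choose $E_k\in\mathcal S(Y_k)$ satisfying

$$f(Y_k+tE_k)\le f(Y_k)-\gamma t\|E_k\|^2 \tag{9}$$

for every $t\in[0,\tau]$, and

$$\|E_k\|\ge\mu\|P_{\mathcal S(Y_k)}(\nabla f(Y_k))\|. \tag{10}$$

*Step 4. Steplength.* Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ that satisfies both (9) and

$$\Phi(Y_k+tE_k,\theta_k)\le\Phi(X_k,\theta_k)-h_k/2. \tag{11}$$

Set $X_{k+1}=Y_k+t_kE_k$, increase $k$ by one and return to Step 1.

**Remark** In [1] the update is printed as $X_k+t_kE_k$. This is a misprint: the point tested there is $Y_k+t_kE_k$, and the analysis there uses $X_{k+1}\in Y_k+\mathcal S(Y_k)$. With the printed update and $f\equiv0$, an infeasible $X_0$ would never move.

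The next theorem contains all five assertions of [1, Theorem 4.1].

**Theorem 4.1** *Let $f$ be continuously differentiable, and suppose that Step 3 can be carried out at every iteration. Then:*

1. *All the iterates are well defined.*
2. *There is $k_0$ such that $\theta_k=\theta_{k_0}$ for all $k\ge k_0$.*
3. *$h(Y_k)=0$ for all $k$, and $\sum_k h(X_k)<\infty$. In particular, $h(X_k)\to0$.*
4. *$\sum_k\|E_k\|^2<\infty$. In particular, $E_k\to0$.*
5. *All limit points of $\{X_k\}$ are KKT points of (1).*

*Proof* 1. Let $X_k\in\Omega$. The point $Y_k$ exists because $\mathcal G$ is compact. Condition (8) can be written as

$$\theta\,[f(Y_k)-f(X_k)+h_k]\le h_k/2. \tag{12}$$

If $h_k>0$, this holds for all small $\theta$. If $h_k=0$, then $Y_k=X_k$ and it holds for all $\theta$. So Step 2 terminates.

For $0<t\le\min\{\tau,\gamma\theta_k\}$, inequality (9) holds, and together with (6) it gives

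$$\Phi(Y_k+tE_k,\theta_k)\le\theta_kf(Y_k)-\theta_k\gamma t\|E_k\|^2+t^2\|E_k\|^2\le\theta_kf(Y_k).$$

By (8), every such $t$ also satisfies (11). So Step 4 terminates, with $X_{k+1}\in\Omega$ and

$$t_k\ge\min\{1,\ \tau/2,\ \gamma\theta_k/2\}. \tag{13}$$

2. Dividing (9) by $t$ and letting $t\downarrow0$ gives $\gamma\|E_k\|^2\le-\langle\nabla f(Y_k),E_k\rangle$. Hence $\|E_k\|\le\max_{\mathcal G}\|\nabla f\|/\gamma$, and all the $X_k$ and $Y_k$ lie in a closed ball $B$. Let $b=\max_B\|\nabla f\|$. For $k\ge1$, (7) gives

$$\|Y_k-X_k\|\le h_k, \tag{14}$$

so that $f(Y_k)-f(X_k)\le bh_k$. By (12), no value $\theta\le1/(2b+2)$ is halved at an iteration $k\ge1$. Therefore only finitely many halvings occur.

3. By construction $h(Y_k)=0$. For $k\ge k_0$, (11) says that

$$h_k/2\le\Phi(X_k,\theta_{k_0})-\Phi(X_{k+1},\theta_{k_0}).$$

The right-hand side telescopes and $\Phi(\cdot,\theta_{k_0})$ is bounded on $B$. Hence $\sum_kh_k<\infty$.

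4. By (13) and assertion 2, $\bar t=\inf_kt_k$ is positive. Applying (6) to the step $t_kE_k$ gives

$$\|E_k\|^2\le\sqrt K\,h_{k+1}/\bar t^{\,2},$$

which is summable by assertion 3.

5. Suppose that $X_k\to Y_*$ along a subsequence. By (14), $Y_k\to Y_*$ along the same subsequence, so $Y_*\in\mathcal G$. By (5), the map $Y\mapsto P_{\mathcal S(Y)}(\nabla f(Y))$ is continuous on $\mathcal G$. By (10) and $E_k\to0$, it vanishes at $Y_*$. □

This finishes the proof of the main theorem. We now use assertion 4 to obtain the rates of convergence. At a symmetric $X$, the gradient of the Lagrangian $f(X)+\langle X^2-X,\Lambda\rangle$, projected onto $S_0$, is

$$R(X,\Lambda)=P_{S_0}\big(\nabla f(X)+X\Lambda+\Lambda X-\Lambda\big).$$

A pair $(X,\Lambda)$ is *stationary* if $X\in\mathcal G$ and $R(X,\Lambda)=0$.

Theorem 4.2 of [1] is deduced there from the local theory of Birgin and Martínez [12], which is quoted in [1, Sect. 2] under the standing assumption of a Lipschitz gradient. It requires some pair $(X_k,\Lambda_k)$ to be sufficiently close to a given stationary pair. We drop this requirement and keep the other hypotheses.

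**Theorem 4.2** *In addition to the hypotheses of Theorem 4.1, suppose that $\nabla f$ is Lipschitz on bounded subsets of $\Omega$ and that $t_k=1$ for all large $k$. Suppose also that there are $c>0$, $\eta\in[0,1)$, numbers $\eta_k\in[0,\eta]$ and matrices $\Lambda_k\in\mathbb R^{K\times K}$ such that, for all $k$,*

$$\|R(Y_k+E_k,\Lambda_{k+1})\|\le\eta_k\|R(Y_k,\Lambda_k)\|, \tag{15}$$

$$\|E_k\|+\|\Lambda_{k+1}-\Lambda_k\|\le c\,\|R(Y_k,\Lambda_k)\|. \tag{16}$$

*Then $(X_k,\Lambda_k)$ converges R-linearly to a stationary pair. The convergence is R-superlinear if $\eta_k\to0$, and R-quadratic if $\eta=0$.*

*Proof* Write $r_k=\|R(Y_k,\Lambda_k)\|$ and $e_k=\|E_k\|$. We consider only indices beyond which $t_k=1$ and $e_k\le1$. Then $X_{k+1}=Y_k+E_k$, and (14) and (6) give $\|Y_{k+1}-X_{k+1}\|\le e_k^2$. On $B\cap\Omega$, the map $R(\cdot,\Lambda)$ is Lipschitz with constant $\ell(1+\|\Lambda\|)$, for some $\ell$ independent of $\Lambda$. So (15) yields

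$$r_{k+1}\le\eta_kr_k+\ell(1+\|\Lambda_{k+1}\|)\,e_k^2. \tag{17}$$

To bound the multipliers, let $a=c/(1-\eta)$ and $w_k=1+\|\Lambda_k\|+ar_k$. Since $c+a\eta=a$, (16) gives

$$1+\|\Lambda_{k+1}\|+a\eta r_k\le w_k.$$

Together with (17), this implies $w_{k+1}\le(1+a\ell e_k^2)\,w_k$. Since $\sum_ke_k^2<\infty$, the sequence $\{w_k\}$ is bounded.

Let $M=\ell\sup_kw_k$. From (17) and $e_k\le cr_k$ we get

$$r_{k+1}\le(\eta_k+Mc\,e_k)\,r_k\le\eta_kr_k+Mc^2r_k^2. \tag{18}$$

Fix $q\in(\eta,1)$. Since $e_k\to0$, the first inequality gives $r_{k+1}\le qr_k$ for all large $k$.

Measure pairs by the sum of the norms of their components. The two moves

$$(Y_k,\Lambda_k)\to(X_{k+1},\Lambda_{k+1})\to(Y_{k+1},\Lambda_{k+1})$$

have total length at most $cr_k+e_k^2\le2cr_k$, which is summable. Hence $(X_k,\Lambda_k)$ and $(Y_k,\Lambda_k)$ have a common limit $(Y_*,\Lambda_*)$. It is stationary because $Y_k\in\mathcal G$ and $r_k\to0$. Moreover, for large $k$,

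$$\|X_{k+1}-Y_*\|+\|\Lambda_{k+1}-\Lambda_*\|\le2c\sum_{j\ge k}r_j\le\frac{2c}{1-q}\,r_k.$$

The three rates now follow from (18). □

## 5 Final remarks

The proof of Theorem 4.1 uses little about $\mathcal G$ beyond its compactness, the continuity of the tangent projection, and inequalities (6) and (7). Boundedness of the iterates is a consequence of Step 3, and Lipschitz continuity of $\nabla f$ is needed only in Theorem 4.2.

We never used the fact that the accepted steplength satisfies (9). Both theorems therefore remain true if Step 4 tests only the merit condition (11). The matrix exponential serves only to exhibit one nearby feasible point in Lemma 3.2, and the algorithm does not compute it.

As in [1], the existence of the directions in Step 3 is a hypothesis. The rates also depend on (15), (16) and the eventual acceptance of unit steps. We do not prove that a particular implementation satisfies these conditions.

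## References

1. Francisco, J.B., Martínez, J.M., Martínez, L., Pisnitchenko, F.: Inexact restoration method for minimization problems arising in electronic structure calculations. Comput. Optim. Appl. **50**, 555–590 (2011)
2. Fischer, A., Friedlander, A.: A new line search inexact restoration approach for nonlinear programming. Comput. Optim. Appl. **46**, 333–346 (2010)
3. Helmke, U., Hüper, K., Trumpf, J.: Newton's method on Graßmann manifolds. arXiv:0709.2205 (2007)
4. Lai, Z., Lim, L.-H., Ye, K.: Simpler Grassmannian optimization. arXiv:2009.13502 (2020)
5. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton (2008)
6. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**, 1–33 (2019)
7. Martínez, J.M., Pilotta, E.A.: Inexact-restoration algorithm for constrained optimization. J. Optim. Theory Appl. **104**, 135–163 (2000)
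8. Bueno, L.F., Martínez, J.M.: On the complexity of an inexact restoration method for constrained optimization. SIAM J. Optim. **30**, 80–101 (2020)
9. Birgin, E.G., Krejić, N., Martínez, J.M.: Inexact restoration for derivative-free expensive function minimization and applications. arXiv:2009.09062 (2020)
10. Birgin, E.G., Bueno, L.F., Martini, T., Moreno, D., Senne, T.A., Siqueira, T.: A general merit function-based global convergent framework for nonlinear optimization. Preprint, Optimization Online (2024)
11. Francisco, J.B., Gonçalves, D.S., Bazán, F.S.V., Paredes, L.L.T.: Nonmonotone inexact restoration approach for minimization with orthogonality constraints. Numer. Algorithms **86**, 1651–1684 (2021)
12. Birgin, E.G., Martínez, J.M.: Local convergence of an inexact-restoration method and numerical experiments. J. Optim. Theory Appl. **127**, 229–247 (2005)
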